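# Exact Medoids from Θ(N log N) Distance Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact medoid computation when the data are accessible only through pairwise distances and the answer must be correct for every metric. The `trimed` algorithm of Newling and Fleuret uses $O(N^{3/2})$ distance evaluations on $N$ random points in fixed dimension. Its authors left open whether triangle inequalities involving several points can do better. We introduce **Antipodal Pivot Pruning (APP)**, a deterministic algorithm that uses $O(N\log N)$ evaluations in expectation. The bound holds in Euclidean space, for regular norms, and on a broad class of Riemannian manifolds, without knowledge of the geometry. It is optimal: in every dimension $D\ge3$, we give a Euclidean distribution on which even verifying the medoid takes $\Omega(N\log N)$ evaluations. Three extensions remove the only parameter, solve $k$-medoids exactly with $O(N\log N)$ evaluations, and handle arbitrary norms with $O(N^{4/3})$.

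## 1. Introduction

The medoid of a data set is the point with the least average distance to the others. It is the basic primitive of $k$-medoids clustering and of closeness centrality, and it remains defined when points cannot be averaged. A single distance can be expensive, for example when it requires computing a geodesic. The number of distance evaluations is then the main cost, and exhaustive search needs $\Theta(N^2)$.

The triangle inequality allows pruning. The average distance is a 1-Lipschitz function, so computing it at one point bounds it from below nearby. Newling and Fleuret (2017) built `trimed` on this fact. It is correct for every metric, and on random points in fixed dimension it computes $O(\sqrt N)$ rows of the distance matrix. They proposed reducing this number, by means of bounds involving several points, as a problem for future work. Later bandit methods reach near-linear cost, but they can return a wrong point (Bagaria et al., 2018; Baharav and Tse, 2019).

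We show that the equivalent of $\Theta(\log N)$ rows is sufficient and, in general, necessary. The obstacle for `trimed` is a mismatch of orders: a Lipschitz bound loses $O(\rho)$ at distance $\rho$, while the objective grows only quadratically around its minimum. APP pairs each data point with a pivot on the opposite side of the candidates. The resulting triangles are nearly flat, so the triangle inequality loses only $O(\rho^2)$. Table 1 compares the guarantees.

**Table 1.** Finding the medoid of $N$ random points in fixed dimension.

| Method | Access | Always correct on every metric | Cost |
|---|---|---|---|
| `trimed` | distances | yes | $O(N^{3/2})$ |
| Har-Peled et al. (2021) | planar coordinates | no, Euclidean only | $\tilde O(N^{4/3})$ for uniform points |
| Bandit methods | distances | no | near-linear under gap conditions |
| **APP** | distances | yes | $O(N\log N)$ |
| **Lower bound**, $D\ge3$ | distances | yes | $\Omega(N\log N)$ |

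We make four contributions. First, we prove that APP uses $O(N\log N)$ evaluations and $O(N\log^2N)$ arithmetic operations, and we remove its one parameter (Sections 3–5). Second, we prove a matching lower bound. We also show that dimension and growth assumptions alone cannot improve the exponent $3/2$ (Section 4). Third, we extend the evaluation bound to globally optimal $k$-medoids (Section 6). Fourth, we obtain the exponent $4/3$ for every norm, including $\ell_1$ and $\ell_\infty$ (Section 7).

## 2. Problem Formulation

Let $S$ be a list of $N$ points of a metric space $(\mathcal X,d)$. An oracle returns $d(x,y)$ for $x,y\in S$. Define the *energy*
$$E(x)=\frac1N\sum_{y\in S}d(x,y),\qquad E^*=\min_{x\in S}E(x).$$
A *medoid* is a point of $S$ with energy $E^*$.

An algorithm is *exact* if it returns a medoid with probability one on every input. A set $H$ of pairs *certifies* $m$ if $m$ is a medoid for every metric that agrees with $d$ on $H$. An exact algorithm must query a certifying set, since otherwise it would err on a metric that gives the same answers.

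The assumptions below are used only to bound the cost. The points of $S$ are drawn independently from a distribution $\mu$, and closed balls $B(x,r)$ are compact. There is a point $o$ with the following properties.

**Assumption 2.1 (Local dimension).** A neighborhood $V$ of $o$ is identified with an open subset of a normed space $(\mathbb R^D,\|\cdot\|)$, where $D\ge2$, so that $\frac12\|x-x'\|\le d(x,x')\le2\|x-x'\|$. On $V$, the distribution $\mu$ has a density between two positive constants.

**Assumption 2.2 (Quadratic growth).** For some $c>0$ and all $x$,
$$F(x):=\int\big(d(x,y)-d(o,y)\big)\,d\mu(y)\ \ge\ c\min\{1,d(x,o)\}^2 .$$

These are population forms of the hypotheses of Newling and Fleuret. Outside $V$ we require neither a density nor any moment.

The last assumption concerns the *excess*
$$e(p,x,y)=d(p,x)+d(x,y)-d(p,y)\ge0 .$$
We write $\|\cdot\|_*$ for the dual norm.

**Assumption 2.3 (Smooth geometry).** There are $\Lambda,R>0$ with $B(o,4R)\subset V$, and linear functionals $g_z(y)$ for $z\in B(o,R)$ and $y\in\operatorname{supp}\mu\setminus\{z\}$. With $t=\min\{1,d(z,y)\}$, they satisfy the following for all $x,p\in B(o,4R)$ with $p\ne z$.

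- **(G1)** $|d(x,y)-d(z,y)-\langle g_z(y),x-z\rangle|\le\Lambda\, d(x,z)^2/t$.
- **(G2)** $e(p,z,y)\le\Lambda\, t\,\|g_z(y)+g_z(p)\|_*^2$.
- **(G3)** For each $s\in(0,R]$ there is $q=q(z,y,s)$ with $d(z,q)=2s$ such that $\|g_z(y)+g_z(p)\|_*\le\Lambda\, d(p,q)/s$ whenever $d(p,q)\le s$.

Thus distances have gradients, opposite gradients make a flat triangle, and every direction has an opposite.

**Proposition 2.4 (Examples).** Suppose that $o$ minimizes $F$ and that $\mu$ has a density between positive constants near $o$. In dimension $D\ge2$, Assumptions 2.1–2.3 hold in each of the following cases.

1. $\mathcal X=\mathbb R^D$ with a *regular* norm, meaning that the norm and its dual are $C^2$ away from $0$. This includes the Euclidean norm.
2. $\mathcal X$ is a Hadamard manifold, such as hyperbolic space or the positive definite matrices with the affine-invariant metric.
3. $\mathcal X$ is any complete Riemannian manifold, $\operatorname{supp}\mu$ is compact and avoids the cut locus of $o$, and Assumption 2.2 is given.

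Shrinking $R$ preserves Assumption 2.3. We take $R\le1/5$, and small enough that $V$ also contains the norm ball of radius $3R$ about $o$. Constants $c,C$ may depend on $(\mathcal X,d,\mu)$ and on the parameter $s$ below, but not on $N$, which we take sufficiently large.

## 3. Algorithm: Antipodal Pivot Pruning

Any assignment of a pivot $p(y)\in S$ to each $y\in S$ defines a lower envelope
$$L(x)=\frac1N\sum_{y\in S}\big[d(p(y),y)-d(p(y),x)\big]=E(x)-\frac1N\sum_{y\in S}e(p(y),x,y).\tag{1}$$
Once the $N$ distances $d(p(y),y)$ are known, computing $L(x)$ costs one oracle call per distinct pivot. The choice $p(y)\equiv z$ gives the Lipschitz bound $E(z)-d(x,z)$. APP instead looks for pivots that lie behind $z$ as seen from $y$. It recognizes them by finite differences of distances.

APP maintains lower bounds $\ell(x)$, the least energy $\bar E$ computed so far, and an active set $A$, initially $S$. To *evaluate* $z$ is to query its $N$ distances and update $\bar E$. To *prune* is to delete from $A$ every $x$ with $\ell(x)>\bar E$. We count repeated oracle calls.

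**Algorithm 1: APP, with parameter $s>0$.**

1. Evaluate the first $\lceil\log_2N\rceil$ points $z$. Set $\ell(x)=\max_z\frac1N\sum_y|d(z,y)-d(z,x)|$ and prune.
2. For $\rho=1,\frac12,\frac14,\dots$:
   - While some $z\in A$ is farther than $\rho$ from all centers of this round, make it a center, evaluate it, and run Refine$(z,\rho)$.
   - Evaluate a point of $A$ with least $\ell$, and prune.
3. As soon as the number of oracle calls is at least $N|A|$, interrupt line 2. Evaluate all of $A$ and return its best point.

**Algorithm 2: Refine$(z,\rho)$.**

1. *Probes.* Greedily choose a maximal $\rho/32$-separated subset $a_1,\dots,a_K$ of $S\cap B(z,\rho)$, querying their rows. Give each $y\in S$ the signature $\sigma(y)=\big(d(a_i,y)-d(z,y)\big)_{i\le K}$.
2. *Pivots.* Place the signatures of the points $p\in S$ with $s\le d(z,p)\le3s$ in a grid of side $\rho^2$. Let $P$ contain one such point per occupied cell. If there are none, let $P=\{z\}$.
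3. *Matching.* For each $y\in S$, choose $p(y)\in P$ minimizing $\|\sigma(y)+\sigma(p)\|_\infty$ to within a factor of 2. Query $d(p(y),y)$.
4. *Envelope.* For each $x\in A\cap B(z,\rho)$, query its distances to $P$ and set $\ell(x)\leftarrow\max\{\ell(x),\,E(z)-d(x,z),\,L(x)\}$.

## 4. Theoretical Analysis

We first show that the envelope is always valid. We then bound its slack on random data, deduce that the active set shrinks geometrically, and match the resulting cost with a lower bound. Longer proofs are in Appendix A.

**Lemma 4.1 (Validity).** On every input, all medoids stay in $A$, and APP is exact. If $|A|\le a$ after $T$ calls, APP makes at most $2\max\{T,Na\}$ calls. In particular it makes at most $2N^2$.

*Proof.* The triangle inequality and (1) give $\ell\le E$. Since $\bar E\ge E^*$, no medoid is pruned. Every round makes at least $N$ calls, so line 3 is reached. It starts after at most $\max\{T,Na\}$ calls and at most doubles the count. ∎

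For the rest of this section, Assumptions 2.1–2.3 hold and $s\le R$. Fix $b$ with $\mu(B(o,b))\ge7/8$. Put $\rho_N=C_0(\log N/N)^{1/D}$ for a large constant $C_0$.

**Lemma 4.2 (Good event).** With probability $1-O(1/N)$, the following event $\mathcal G$ holds.

- (a) Every point of $B(o,3R)$ is within $\rho_N/32$ of $S$.
- (b) $|S\cap B(z,r)|\le CNr^D$ for all $z\in S\cap B(o,R)$ and $r\ge\rho_N$.
- (c) $|E(x)-E(o)-F(x)|\le C\,d(x,o)\rho_N$ for all $x\in S$.
- (d) $B(o,b)$ contains at least three quarters of $S$ and one of its first $\lceil\log_2N\rceil$ points.

**Lemma 4.3 (Second-order slack).** On $\mathcal G$, let $z\in S\cap B(o,R)$ and $\rho_N\le\rho\le s$. Then Refine$(z,\rho)$ makes $O(N)$ calls, and
$$\frac1N\sum_{y\in S}\ \sup_{x\in B(z,\rho)}e(p(y),x,y)\le C\rho^2 .$$

The cost is linear because there are $O(\rho^{-D})$ pivots and $O(N\rho^D)$ candidates.

**Lemma 4.4 (Containment).** On $\mathcal G$, after line 1 of APP we have $A\subset B(o,7b)$. From then on, every $x\in A$ with $E(x)\le E^*+w$ satisfies $d(x,o)\le C(\sqrt w+\rho_N)$.

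**Theorem 4.5 (Shrinkage).** There is a constant $\rho_0>0$ such that, on $\mathcal G$, after each round with $\rho_N\le\rho\le\rho_0$,
$$A\subset B(o,C\rho)\qquad\text{and}\qquad|A|\le CN\rho^D.$$

Each round therefore needs only a constant number of centers.

**Theorem 4.6 (Complexity).** APP makes $O(N\log N)$ distance evaluations on $\mathcal G$ and in expectation. On $\mathcal G$ it performs $O(N\log^2N)$ arithmetic operations.

The logarithm cannot be removed, even by an algorithm that is told the answer and only has to verify it.

**Theorem 4.7 (Lower bound).** For every $D\ge3$, there is a compactly supported distribution on Euclidean $\mathbb R^D$ satisfying Assumptions 2.1–2.3 for which, with probability $1-o(1)$, every certifying set has $\Omega(N\log N)$ pairs. Hence every exact algorithm makes $\Omega(N\log N)$ evaluations in expectation.

The improvement over `trimed` depends on nearly flat triangles. Adding a constant of the order of the sample spacing to all distances preserves every energy gap, but restores the exponent $3/2$.

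**Proposition 4.8 (Growth alone is not enough).** Add $\eta=N^{-1/D}$ to the distance between every two distinct members of $S$. With probability $1-o(1)$, every certifying set for the new metric has $\Omega(N^{3/2})$ pairs.

## 5. APP-Free: Removing the Parameter

Theorem 4.6 requires $s\le R$, and $R$ is unknown. A wrong value of $s$ affects only the cost, so all values can be tried together.

Charge one unit of work per oracle call and $1/\log N$ per arithmetic operation. APP-Free gives half of its work to exhaustive search and a fraction $2^{-j-1}$ to APP with $s=2^{-j}$, for each $j\ge1$. It returns the first answer produced.

**Proposition 5.1.** APP-Free is exact. Under Assumptions 2.1–2.3, it uses $O(N\log N)$ evaluations and $O(N\log^2N)$ operations in expectation.

*Proof.* Every run is exact. Fix $j$ with $2^{-j}\le R$. On $\mathcal G$, run $j$ needs $O(N\log N)$ work and receives a constant share. Off $\mathcal G$, which has probability $O(1/N)$, exhaustive search finishes after $O(N^2)$ work. ∎

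## 6. APP-k: Exact k-Medoids

Lemma 4.3 controls individual distances, so it also applies to clustering. For a $k$-tuple $\mathbf x$, let $d(\mathbf x,y)=\min_id(x_i,y)$. Define $E$ and $F$ as before, with a tuple $\mathbf o$ in place of $o$. Let $\delta(\mathbf x)=\min_\pi\max_id(x_{\pi(i)},o_i)$, where $\pi$ ranges over permutations.

APP-k keeps a set of active tuples, initially $S^k$, and lets $A$ be the points that occur in them. It skips line 1. It stores the largest bound $\underline d(x,y)$ of the form $d(p,y)-d(p,x)$ obtained so far, with $p=p(y)$ or $p=z$. It evaluates and prunes tuples using
$$\ell(\mathbf x)=\frac1N\sum_y\min_i\underline d(x_i,y).$$
In line 3 it returns the best active tuple.

**Theorem 6.1.** APP-k returns a global minimizer of $E$ over $S^k$ on every input. Suppose that $k$ is fixed, $\operatorname{supp}\mu$ is compact, and $F(\mathbf x)\ge c\,\delta(\mathbf x)^2$ on $(\operatorname{supp}\mu)^k$. Suppose also that Assumptions 2.1 and 2.3 hold at each $o_i$, with common $D$ and $R\ge s$. Then APP-k makes $O(N\log N)$ evaluations in expectation.

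Its arithmetic cost is polynomial for fixed $k$, but is not near-linear.

## 7. APP-Net: Arbitrary Norms

A general norm has corners and flat faces, so Assumption 2.3 can fail. Convexity still bounds its curvature on average. APP-Net uses this by replacing steps 1–3 of Refine with a direct search.

1. Take a maximal $\rho/32$-separated subset $a_1,\dots,a_K$ of $S\cap B(z,3\rho)$ and query their rows.
2. Let $P$ be a maximal $\rho$-separated subset of $S$. Assign each $y$ a representative $y'\in P$ within distance $\rho$, and query all pairs in $P$.
3. Let $p(y)\in P$ minimize $\max_ie(p,a_i,y')$, and query $d(p(y),y)$.

**Theorem 7.1.** APP-Net is exact. Let $d$ come from any norm on $\mathbb R^D$. Let $\mu$ have bounded support and bounded density, and satisfy Assumptions 2.1 and 2.2. Then APP-Net makes $O(N^{4/3})$ evaluations in expectation.

## 8. Related Work

The closest work is `trimed` (Newling and Fleuret, 2017), which has the same oracle and the same correctness requirement. To our knowledge, its $O(N^{3/2})$ bound was the best known in this model. Sampling methods give approximate answers (Indyk, 1999) or answers that are correct with high probability (Okamoto et al., 2008; Bagaria et al., 2018; Baharav and Tse, 2019). BanditPAM (Tiwari et al., 2020) uses sampling to accelerate a local search for $k$-medoids. Chang (2015) studies deterministic approximation in arbitrary metrics.

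If the input is promised to be Euclidean, other tools apply. The rows of $D+1$ affinely independent points determine all distances. With coordinates, multipole methods (Greengard and Rokhlin, 1987) approximate such sums quickly, and Har-Peled et al. (2021) find planar medoids using gradient cuts. These tools rely on knowing the geometry. APP needs no such promise, and Theorem 4.7 concerns algorithms that have none.

Several ingredients are classical. Pivot bounds are standard in nearest-neighbor search (Micó et al., 1994). Goldberg and Harrelson (2005) observed that landmarks behind an endpoint give good bounds for shortest paths. The excess is a standard tool in comparison geometry (Abresch and Gromoll, 1990). The step from envelope slack to containment of an active set in a near-optimal set is used in Lipschitz optimization; see Munos (2011) and Shihab et al. (2026). Munos also shows that a bound of the same order as the growth leaves a constant number of cells per scale. Our additions are a linear-cost construction of such a bound from triangle inequalities, and the matching lower bound.

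## 9. Conclusion

Triangle inequalities through antipodal pivots reduce the cost of an exact medoid from $O(N^{3/2})$ to the optimal $O(N\log N)$ distance evaluations. The same bound holds for exact $k$-medoids.

**Limitations.** The constants grow rapidly with $D$, and we make no claim about practical speed. The lower bound needs $D\ge3$ and uses a distribution with a singular part away from $o$. We do not know whether $O(N)$ evaluations suffice in the plane or for densities that are smooth everywhere. We also do not know whether the exponent $4/3$ for arbitrary norms is optimal.

## References

- U. Abresch and D. Gromoll. On complete manifolds with nonnegative Ricci curvature. *J. AMS*, 1990.
- S. Arya, D. Mount, N. Netanyahu, R. Silverman and A. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 1998.
- V. Bagaria, G. Kamath, V. Ntranos, M. Zhang and D. Tse. Medoids in almost linear time via multi-armed bandits. *AISTATS*, 2018.
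- T. Baharav and D. Tse. Ultra fast medoid identification via correlated sequential halving. *NeurIPS*, 2019.
- C.-L. Chang. Metric 1-median selection: query complexity vs. approximation ratio. arXiv:1509.05662, 2015.
- A. Goldberg and C. Harrelson. Computing the shortest path: A\* search meets graph theory. *SODA*, 2005.
- L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- S. Har-Peled, M. Jones and S. Rahul. Active-learning a convex body in low dimensions. *Algorithmica*, 2021.
- P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.
- R. Krauthgamer and J. Lee. Navigating nets: simple algorithms for proximity search. *SODA*, 2004.
- M. L. Micó, J. Oncina and E. Vidal. A new version of the nearest-neighbour approximating and eliminating search algorithm (AESA) with linear preprocessing time and memory requirements. *Pattern Recognition Letters*, 1994.
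- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- J. Newling and F. Fleuret. A sub-quadratic exact medoid algorithm. *AISTATS*, 2017.
- K. Okamoto, W. Chen and X.-Y. Li. Ranking of closeness centrality for large-scale social networks. *FAW*, 2008.
- I. F. Shihab, S. Akter and A. Sharma. Certificate-guided pruning for stochastic Lipschitz optimization. arXiv:2601.20231, 2026.
- M. Tiwari, M. Zhang, J. Mayclin, S. Thrun, C. Piech and I. Shomorony. BanditPAM: almost linear time $k$-medoids clustering via multi-armed bandits. *NeurIPS*, 2020.

## Appendix A. Proofs

### A.1 Proof of Proposition 2.4

*Step 1: Regular norms.* Write $n$ for the norm and $n_*$ for its dual. Use the identity chart and set $g_z(y)=\nabla n(z-y)$. By homogeneity, the Hessian of $n$ at $v$ has size at most $C/n(v)$. Hence
$$|n(v+h)-n(v)-\langle\nabla n(v),h\rangle|\le C\,n(h)^2/n(v).\tag{2}$$
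Indeed, Taylor's theorem applies if $n(h)\le n(v)/2$, and otherwise the left side is at most $2n(h)$. This proves (G1).

For (G3), take $q=z+2s(z-y)/n(z-y)$. Then $g_z(q)=-g_z(y)$, and $g_z$ is $C/s$-Lipschitz on $B(q,s)$.

For (G2), put $v=z-y$, $w=p-z$, $u=\nabla n(v)$ and $u'=\nabla n(w)=-g_z(p)$. We have $n(v+w)\ge n(v)+\langle u,w\rangle$. Also $n_*(u)=n_*(u')=1$ and $\nabla n_*(u')=w/n(w)$. Therefore
$$e(p,z,y)\le n(w)-\langle u,w\rangle=n(w)\big[n_*(u)-n_*(u')-\langle\nabla n_*(u'),u-u'\rangle\big].$$
By (2) for $n_*$, this is at most $Cn(w)\|u-u'\|_*^2$. Exchanging $v$ and $w$ gives the same bound with $n(v)$. Since $n(w)\le5R\le1$, (G2) follows.

*Step 2: Manifolds.* Use normal coordinates on a small ball $V$ about $o$. There $d^2$ is smooth, so the coordinate Hessian of $d(\cdot,q)$ is at most $C/d(\cdot,q)$. As in (2),
$$|d(x,q)-d(z,q)-\langle\nabla_zd(z,q),x-z\rangle|\le C\,d(x,z)^2/d(z,q)\qquad(x,z,q\in V,\ q\neq z).\tag{3}$$

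There is a small $r_0>0$ such that $B(o,2r_0)\subset V$ meets the cut locus of no $y\in\operatorname{supp}\mu$. In case 2, cut loci are empty. In case 3, this follows from compactness, because the cut-point relation is closed and symmetric. So a minimizing geodesic from $y$ to $z\in B(o,r_0)$ stays minimizing for a further length $r_0$. Let $u$ be its unit velocity at $z$, let $g_z(y)$ be the covector dual to $u$, and take $R\le r_0/10$.

Let $q_-$ and $q_+$ lie on this geodesic at distance $\min\{r_0,d(z,y)\}$ before and after $z$. Then
$$d(z,q_+)-d(x,q_+)\le d(x,y)-d(z,y)\le d(x,q_-)-d(z,q_-).$$
Applying (3) to both sides gives (G1).

For (G3), take $q=\exp_z(2su)$. The covector $g_z(p)$ is dual to $-\exp_z^{-1}(p)/d(z,p)$, which is $C/s$-Lipschitz in $p$ on $B(q,s)$.

For (G2), let $a=d(z,p)$ and $\theta=\|g_z(y)+g_z(p)\|_*$. Put $q_1=\exp_z(au)$ and $q_2=\exp_z(2au)$, so that $d(p,q_1)\le Ca\theta$. From $d(y,p)\ge d(y,z)+2a-d(p,q_2)$ we get $e(p,z,y)\le e(z,p,q_2)$. Expand $d(\cdot,z)$ and $d(\cdot,q_2)$ at $q_1$ using (3). The linear terms cancel, so $e(z,p,q_2)\le Ca\theta^2$. If $d(z,y)<a$, exchange the roles of $p$ and $y$. This proves (G2).

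*Step 3: Growth in cases 1 and 2.* Along a unit-speed geodesic $\gamma$ from $o$, every function $d(\gamma(\tau),y)$ is convex. The Hessian of $d(\cdot,y)$ is positive in all nonradial directions. In case 1 this holds because the gradients of $n^2/2$ and $n_*^2/2$ are mutually inverse $C^1$ maps. In case 2 it is the Hessian comparison theorem.

Since $D\ge2$, the points of $V$ bounded away from the geodesic have mass bounded below, uniformly in $\gamma$. Thus $F(\gamma(\tau))-c\tau^2$ is convex on a fixed interval $[0,\tau_0]$. Its right derivative at $0$ is nonnegative, so $F(\gamma(\tau))\ge c\tau^2$ there. Beyond $\tau_0$, the function $F\circ\gamma$ is nondecreasing. ∎

### A.2 Proof of Lemma 4.2

For (a), cover $B(o,3R)$ by $O(N)$ balls of radius $\rho_N/64$ centered in it. For large $C_0$, each has mass at least $2\log N/N$, and so is empty with probability at most $N^{-2}$.

For (b), condition on $z$. For $r=2^j\rho_N\le2R$, the number of other points in $B(z,r)$ is binomial with mean at most $CNr^D$, and $Nr^D\ge\log N$. Chernoff's inequality gives the claim with failure probability at most $N^{-3}$. Take a union bound over $z$ and $j$. Intermediate radii follow by monotonicity, and the claim is trivial for $r\ge R$.

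For (c), condition on the sample point $x$. The other $N-1$ terms $d(x,y)-d(o,y)$ are independent, have mean $F(x)$, and are at most $d(x,o)$ in absolute value. By Hoeffding's inequality, the deviation is at most $Cd(x,o)\sqrt{\log N/N}$ with failure probability at most $N^{-2}$. Now take a union bound and use $D\ge2$.

For (d), use Hoeffding's inequality and $8^{-\log_2N}=N^{-3}$. ∎

### A.3 Proof of Lemma 4.3

Write $g=g_z$ and $t(y)=\min\{1,d(z,y)\}$. A packing bound in $V$ gives $K\le C$. By (G1) and the triangle inequality, $\|g(y)\|_*\le2$.

*Step 1: Signatures measure gradients.* For a linear functional $u$, let $Tu=(\langle u,a_i-z\rangle)_{i\le K}$. Choose $v$ with $\|v\|=\rho/4$ and $\langle u,v\rangle=\rho\|u\|_*/4$. Then $d(z,z+v)\le\rho/2$.

By (a), some sample point is within $\rho/32$ of $z+v$. It lies in $B(z,\rho)$, so it is within $\rho/32$ of a probe $a_i$. Hence $\|a_i-z-v\|\le\rho/8$. This proves the lower bound in
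$$\tfrac{\rho}{8}\|u\|_*\le\|Tu\|_\infty\le2\rho\|u\|_*,\tag{4}$$
and the upper bound is immediate. Moreover, (G1) gives
$$\|\sigma(y)-Tg(y)\|_\infty\le\Lambda\rho^2/t(y).\tag{5}$$

*Step 2: There are few pivots.* Cover the dual ball of radius 2 by $C\rho^{-D}$ balls of radius $\rho$. Every eligible pivot has $t(p)\ge s$. By (4) and (5), eligible pivots whose gradients lie in the same small ball have signatures within $C\rho^2$ of each other. They occupy $O(1)$ cells, since $K\le C$. Thus $|P|\le C\rho^{-D}$. By (b), the number of calls is at most
$$(K+1)N+|P|\,|S\cap B(z,\rho)|=O(N).$$

*Step 3: Matched gradients are nearly opposite.* Let $d(z,y)\ge\rho$ and write $t=t(y)$. Take $q$ from (G3). By (a), some sample point $p'$ is within $\rho\le s$ of $q$. It is an eligible pivot, and $\|g(y)+g(p')\|_*\le C\rho$. By (4) and (5),
$$\|\sigma(y)+\sigma(p')\|_\infty\le C\rho^2/t.$$
Passing to the representative of the cell of $p'$ adds at most $\rho^2$. So the same bound, with a larger $C$, holds for $p(y)$. Applying (5) and the lower bound in (4) gives
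$$\|g(y)+g(p(y))\|_*\le C\rho/t.$$

*Step 4: The excess is small.* By (G2), $e(p(y),z,y)\le C\rho^2/t$. For $x\in B(z,\rho)$, applying (G1) to $y$ and to $p(y)$ gives
$$e(p(y),x,y)\le e(p(y),z,y)+\langle g(y)+g(p(y)),x-z\rangle+C\rho^2/t\le C\rho^2/t.$$
If instead $d(z,y)<\rho$, then $e(p(y),x,y)\le2d(x,y)\le4\rho$. In both cases the excess is at most $C\rho^2/\max\{\rho,t(y)\}$.

*Step 5: Averaging.* Split $S$ into dyadic shells around $z$. By (b) and $D\ge2$,
$$\frac1N\sum_y\frac1{\max\{\rho,t(y)\}}\le1+C\sum_{j\ge0:\ 2^j\rho\le2}(2^j\rho)^{D-1}\le C.\qquad∎$$

### A.4 Proof of Lemma 4.4

*Step 1: The first pruning.* By (d), some point $z\in B(o,b)$ is evaluated in line 1, and three quarters of $S$ lie within $2b$ of it. If $r=d(z,x)>6b$, then
$$\ell(x)-E(z)\ge\tfrac34(r-4b)-\tfrac14r>0 .$$
So $x$ is pruned, and $A\subset B(o,7b)$.

*Step 2: The optimal energy.* Since $D\ge2$, the function $1/\min\{1,d(o,y)\}$ is $\mu$-integrable. Integrating (G1) at $z=o$ gives $F(x)\le\langle\bar g,x-o\rangle+Cd(x,o)^2$ near $o$, where $\bar g=\int g_o\,d\mu$. As $F\ge0$, we must have $\bar g=0$. Therefore
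$$F(x)\le C\,d(x,o)^2\quad\text{near }o.\tag{6}$$
Apply (6) and (c) to a sample point within $\rho_N$ of $o$. This gives $E^*\le E(o)+C\rho_N^2$.

*Step 3: Growth.* Let $x\in A$ satisfy $E(x)\le E^*+w$, and put $r=d(x,o)\le7b$. Assumption 2.2 and (c) give
$$cr^2-Cr\rho_N\le E(x)-E(o)\le w+C\rho_N^2 .$$
Hence $r\le C(\sqrt w+\rho_N)$. ∎

### A.5 Proof of Theorems 4.5 and 4.6

We work on $\mathcal G$. By Lemma 4.1, an early interruption at most doubles the cost incurred so far.

*Step 1: One round.* Suppose that $E(x)-\ell(x)\le w$ for all $x\in A$ once the centers have been processed. Let $x'$ minimize $\ell$ on $A$. Since $A$ contains a medoid,
$$\bar E\le E(x')\le\ell(x')+w\le E^*+w.$$
Every survivor has $E(x)\le\bar E+w\le E^*+2w$. By Lemma 4.4, after pruning,
$$A\subset B\big(o,C(\sqrt w+\rho_N)\big).\tag{7}$$

*Step 2: Shrinkage.* The bound $E(z)-d(x,z)$ always permits $w=2\rho$. By (7), there is a constant $\rho_0\le s$ such that every round with $\rho\le\rho_0$ starts with $A\subset B(o,R)$. If also $\rho\ge\rho_N$, then Lemma 4.3 and (1) permit $w=C\rho^2$, with the same $C$ in every round. Now (7) and (b) give Theorem 4.5.

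*Step 3: Oracle calls.* There are $O(1)$ rounds with $\rho>\rho_0/2$. By compactness of $B(o,7b+1)$, each has $O(1)$ centers and probes. Signatures lie in $[-\rho,\rho]^K$, so $|P|=O(1)$ in these rounds. They cost $O(N)$ in total.

In each later round with $\rho\ge\rho_N$, the centers are $\rho$-separated points of $B(o,C\rho)\cap B(o,R)$. There are $O(1)$ of them, and each costs $O(N)$ by Lemma 4.3. After $O(\log N)$ rounds we complete one with $\rho\in[\rho_N,2\rho_N)$, and then $|A|=O(\log N)$. Lemma 4.1 bounds the total by $O(N\log N)$. The complement of $\mathcal G$ adds $O(1/N)\cdot2N^2$ to the expectation.

*Step 4: Arithmetic.* In line 1, sorting and prefix sums take $O(N\log N)$ operations per evaluated point. In every round $K=O(1)$. For $M$ points in $\ell_\infty^K$ with $K$ fixed, Arya et al. (1998) build in time $O(M\log M)$ a structure that answers 2-approximate nearest-neighbor queries in time $O(\log M)$. So Refine uses $O(N\log N)$ operations, plus $O(1)$ per oracle call. Each use of Refine is preceded by $N$ calls, so there are $O(\log N)$ uses. ∎

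### A.6 Proof of Theorem 4.7

Here $|\cdot|$ is the Euclidean norm, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are coordinate vectors.

*Step 1: The distribution.* Let $\kappa=10^{-3}$. Take three caps of angular radius $10^\circ$ on the unit sphere, with centers $120^\circ$ apart in the span of $\mathbf e_1$ and $\mathbf e_2$. With probability $\kappa$, draw an *inner* point uniformly from $B(0,\kappa)$. Otherwise draw an *outer* point uniformly from the caps.

By symmetry, $\int y/|y|\,d\mu=0$. So $o=0$ minimizes $F$, and Proposition 2.4 applies. Any two outer points are at distance at most $2\sin70^\circ<1.9$.

*Step 2: Typical samples.* Since $D\ge3$, we can fix $\frac1{2(D-1)}<\beta<\alpha<\frac1D$. Call an outer point *isolated* if no other sample point is within $20N^{-2\beta}$ of it. A given outer point fails to be isolated with probability $O(N^{1-2\beta(D-1)})=o(1)$. Also $\int|y|^{-1}d\mu\le5/2$.

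So with probability $1-o(1)$, the event $\mathcal G$ holds, there are at least $0.9N$ isolated points, and
$$\frac1N\sum_y\frac1{|y|}\le3,\qquad|\bar u|\le\rho_N,\quad\text{where }\bar u=\frac1N\sum_y\frac y{|y|}.$$
Fix such a sample and a set $H$ certifying a medoid $m$. Add to $H$ all pairs containing $m$, which adds at most $N$ pairs. By Lemma 4.4, $|m|\le C\rho_N$.

*Step 3: One competitor per scale.* Let $r$ be an integer power of 4 in $[N^{-\alpha},N^{-\beta}]$. There are $\Omega(\log N)$ such scales, and $\rho_N=o(r)$ uniformly over them. By (a), there is an inner sample point $x$ within $r/10$ of $r\mathbf e_3$. For each $y$,
$$|x-y|\le|y|-\frac{\langle x,y\rangle}{|y|}+\frac{|x|^2}{2|y|},\qquad|m-y|\ge|y|-\frac{\langle m,y\rangle}{|y|}.$$
Averaging over $y$ gives
$$E(x)-E(m)\le|\bar u|(|x|+|m|)+\tfrac32|x|^2\le2r^2.\tag{8}$$

*Step 4: Many points must be blocked.* Let $\eta=10r^2$. Call an isolated point $y$ *blocked* if some pair of $H$, in one of its orders $(p,q)$, satisfies
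$$|p-x|+|x-y|+|y-q|-|p-q|<\eta.\tag{9}$$
In the complete graph on $S$, shorten the edge $xy$ by $\eta$ for every unblocked isolated $y$. Let $d'$ be the resulting shortest-path metric.

A shortest path visits $x$ at most once. It cannot use two shortened edges $yx$ and $xy'$, because their total length exceeds $1.9>|y-y'|$. By the definition of blocking, a path with one shortened edge cannot reduce the distance of a pair in $H$. So $d'$ agrees with $d$ on $H$, and the energy of $m$ is unchanged.

If fewer than $N/2$ points were blocked, the energy of $x$ would fall by at least $0.4\eta=4r^2$. By (8), $m$ would not be a medoid for $d'$. Hence at least $N/2$ points are blocked.

*Step 5: The form of a blocking pair.* The left side of (9) equals $e(x,y,q)+e(p,x,q)$, so both terms are below $\eta$. If $q$ is inner, then $e(x,y,q)\ge2-4\kappa>\eta$. If $q$ is outer, then
$$|x-q|-|x-y|=\frac{2\langle x,y-q\rangle}{|x-q|+|x-y|}\le\tfrac12|y-q|,$$
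so $e(x,y,q)\ge|y-q|/2$. Since $y$ is isolated, $q=y$.

Next, $p$ is inner, since otherwise $e(p,x,y)\ge2-2\kappa-1.9>\eta$. Let $x'$ be the projection of $x$ onto the line through $p$ and $y$, and let $h=|x-x'|$. Since $|p-x|\le2\kappa$,
$$\eta>e(p,x,y)\ge|p-x|-|p-x'|\ge\frac{h^2}{4\kappa}.$$
Hence $h<r/5$.

*Step 6: Different scales need different pairs.* The line through $p$ and $y$ passes within $0.3r$ of $r\mathbf e_3$. Its unit direction $u$ satisfies
$$|\langle u,\mathbf e_3\rangle|\le\frac{\sin10^\circ+\kappa}{1-\kappa}<0.2.$$
So the component of $r\mathbf e_3$ orthogonal to $u$ has length between $0.97r$ and $r$. The distance from the origin to the line therefore lies in $(r/2,2r)$.

These intervals are disjoint for different scales. At a fixed scale, different blocked points give different pairs, since each pair has exactly one outer endpoint. Thus $H$ contains $N/2$ distinct pairs for each of $\Omega(\log N)$ scales. Removing the added pairs leaves $\Omega(N\log N)$. ∎

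### A.7 Proof of Proposition 4.8

Let $H$ certify $m$ for the new metric. All energies shift by the same amount, so $m$ is also a medoid for $d$.

On $\mathcal G$, Lemma 4.4 gives $d(m,o)\le C\rho_N$. By (c) and (6), every sample point in $B(o,r)$, for small $r$, has energy gap at most $C(r^2+\rho_N^2)$. Take $r=c\sqrt\eta$ with $c$ small, and note that $\rho_N^2=o(\eta)$. With probability $1-o(1)$, there are then $\Omega(N\eta^{D/2})=\Omega(\sqrt N)$ points $x\ne m$ with gap below $\eta/8$.

Any symmetric choice of values in $[d(x,y)+\eta/2,\ d(x,y)+\eta]$ for the distinct pairs is a metric. Suppose one of these points $x$ belongs to fewer than $N/2$ pairs of $H$. Lower by $\eta/2$ all its distances outside $H$, except the one to $m$. Its energy falls by at least $\eta(1/4-1/N)>\eta/8$, while the energy of $m$ is unchanged. This contradicts certification.

So $\Omega(\sqrt N)$ points each belong to at least $N/2$ pairs of $H$. ∎

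### A.8 Proof of Theorem 6.1

Since $\underline d\le d$, no optimal tuple is pruned, and the proof of Lemma 4.1 applies.

*Step 1: Good event.* Parts (a) and (b) of Lemma 4.2 hold at each $o_i$. We have $|d(\mathbf x,y)-d(\mathbf o,y)|\le\delta(\mathbf x)$. Condition on the entries of a tuple, apply Hoeffding's inequality, and take a union bound over the $N^k$ tuples. With probability $1-O(1/N)$,
$$|E(\mathbf x)-E(\mathbf o)-F(\mathbf x)|\le C\delta(\mathbf x)\rho_N\qquad\text{for all }\mathbf x\in S^k.$$

*Step 2: Containment.* Assign each $y$ to a nearest $o_i$, and bound $d(\mathbf x,y)$ by $d(x_i,y)$. Integrating (G1) gives, near $\mathbf o$,
$$F(\mathbf x)\le\sum_i\langle\bar g_i,x_i-o_i\rangle+C\max_id(x_i,o_i)^2$$
for some functionals $\bar g_i$. Since $F\ge0$, they all vanish. The argument of A.4 now shows that $E(\mathbf x)\le E^*+w$ implies $\delta(\mathbf x)\le C(\sqrt w+\rho_N)$.

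*Step 3: Slack and cost.* For each active tuple,
$$E(\mathbf x)-\ell(\mathbf x)\le\sum_i\frac1N\sum_y\big(d(x_i,y)-\underline d(x_i,y)\big).$$
This is at most $2k\rho$ in every round. The proof of Lemma 4.3 uses only parts (a) and (b) of the good event. So the slack is at most $C\rho^2$ once $A\subset\bigcup_iB(o_i,R)$ and $\rho_N\le\rho\le s$.

Steps 1–3 of A.5 now apply with $k$ balls in place of one, and with compactness of the support in the early rounds. ∎

### A.9 Proof of Theorem 7.1

Exactness follows from (1). Write $n$ for the norm, and choose $R$ with $B(o,4R)\subset V$. The proof of Lemma 4.2 does not use Assumption 2.3. Since the density and support are bounded, we may add to $\mathcal G$ the event that every ball of radius $\rho\ge\rho_N$ contains at most $CN\rho^D$ sample points.

*Step 1: Average curvature.* Let $\Delta_hn(v)=n(v+h)+n(v-h)-2n(v)\ge0$. Given a bounded set $W$, take a smooth, compactly supported $\chi\ge\mathbf 1_W$. For bounded $h$,
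$$\int_W\Delta_hn\le\int\chi\,\Delta_hn=\int n\,\Delta_h\chi\le C\,n(h)^2 .\tag{10}$$
In particular $F(o+h)\le F(o+h)+F(o-h)\le Cn(h)^2$. This is (6), so Lemma 4.4 holds.

Let $\omega_r(v)$ be the error of the best uniform affine approximation of $n$ on $B(v,r)$. Subtract from $n$ a supporting affine function at $v$, leaving a convex function $\psi\ge0$. By Jensen's inequality, $\psi(v')$ is at most the average of $\psi$ over $B(v',r)$. Hence
$$\omega_r(v)\le\sup_{B(v,r)}\psi\le2^D\operatorname*{avg}_{B(v,2r)}\psi=2^{D-1}\operatorname*{avg}_{n(h)\le2r}\Delta_hn(v).$$
By (10), $\int_W\omega_r\le Cr^2$ for bounded $r$.

*Step 2: Each representative has a good pivot.* Let $z\in S\cap B(o,R)$ and $\rho_N\le\rho\le R$. Fix $\lambda\in(0,1]$ with $\lambda\operatorname{diam}(\operatorname{supp}\mu)\le R$, and put $v=z-y'$. By (a), some $p\in P$ is within $2\rho$ of $z+\lambda v$. For each probe $a$,
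$$e(p,a,y')=\lambda n(v+h_1)+n(v+h_2)-(1+\lambda)n(v+h_3),$$
where $n(h_j)\le C\rho$ and $\lambda h_1+h_2=(1+\lambda)h_3$. This expression vanishes if $n$ is replaced by an affine function. So it is at most $4\omega_{C\rho}(v)$. By its definition, $p(y)$ obeys the same bound at every probe.

Every point of $B(z,2\rho)$ is within $\rho/16$ of a probe. Comparing support functions shows that the convex hull of the probes contains $B(z,\rho)$. The excess is convex in its middle argument, so
$$e(p(y),x,y')\le4\omega_{C\rho}(v)\qquad\text{for all }x\in B(z,\rho).$$

*Step 3: From $y'$ to $y$.* Let $h=y-y'$ and $p=p(y)$. Convexity of $n(p-\cdot)$ gives
$$e(p,x,y)\le e(p,x,y'+h)+e(p,x,y'-h)\le2e(p,x,y')+\Delta_hn(x-y').$$
After enlarging $C$, this is at most $12\,\omega_{C\rho}(z-y)$.

Partition the support by cubes of side $\rho$. Each contains $O(N\rho^D)$ sample points. So, for a fixed bounded set $W$,
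$$\frac1N\sum_y\omega_{C\rho}(z-y)\le C\int_W\omega_{C'\rho}\le C\rho^2 .$$
Thus the slack bound of Lemma 4.3 holds, and Theorem 4.5 follows as in A.5.

*Step 4: Cost.* We have $|P|=O(\rho^{-D})$. The nets can be built with $O(N)$ calls per round, as in Krauthgamer and Lee (2004). Each net point keeps a list of the net points within six times the current scale. In the next round, compare each $y$ only with those already chosen net points whose old representatives are listed by the old representative of $y$. There are $O(1)$ of them, by packing. They include all chosen points within $6\rho$ of $y$, because the old representatives are then within $10\rho\le12\rho$ of each other.

A round with $\rho\ge\rho_N$ has $O(1)$ centers, so it costs $O(N+\rho^{-2D})$. By the end of the round with $\rho\asymp N^{-2/(3D)}$, the algorithm has made $O(N^{4/3})$ calls, and $|A|=O(N^{1/3})$. Lemma 4.1 gives $O(N^{4/3})$ calls on $\mathcal G$. The complement of $\mathcal G$ adds $O(N)$ to the expectation. ∎
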